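# Euclid's Algorithm in the Midpoint Line Search

Claude

*Autonomous unpublished manuscript*

The midpoint algorithm minimises a function on $[0,1]$ by comparing the best point found so far with the midpoint of the current interval. Its only parameter is the first test point $e_1$. We show that, for a function symmetric about its minimiser $x^*$, it is Euclid's algorithm with random doublings, and that its speed depends on the arithmetic of $e_1$. The following statements hold for almost every $x^*$. For almost every $e_1$ the ergodic rate exists, does not depend on $e_1$, and beats the Golden Section. For rational $e_1$ the algorithm breaks down. If $e_1$ has irrationality exponent $\mu$, the lower log-rate exceeds $\frac23\log2$ by an amount of exact order $1/\mu$. For large $\mu$ there is no ergodic rate, and the algorithm falls behind the Golden Section infinitely often. These conclusions extend to translates of a fixed unimodal function with a smooth nondegenerate minimum.

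## 1. The first test point

The Golden Section algorithm depends on one special number, which fixes the position of all its test points. The midpoint algorithm of Wynn and Zhigljavsky (1993) appears to need no special number. We ask whether this is really so.

Let $f(x)$ be a strictly increasing function of $|x-x^*|$, with $x^*\in[0,1]$. This symmetry is assumed until Section 6. At iteration $n$ the algorithm holds an interval of length $L_n$ containing $x^*$, with $L_1=1$, and the best point tested so far. It tests the midpoint, and deletes the part of the interval beyond the worse of the two points. Call the iteration a *success* if the midpoint is the better point, and a *failure* otherwise.

Renormalise the interval to $[0,1]$, and let $x_n$ and $e_n$ be the positions of $x^*$ and of the best point. Then $(x_{n+1},e_{n+1})=h(x_n,e_n)$, where for $e<\frac12$

$$
h(x,e)=\begin{cases}(2x,\;2e)&\text{if } x<\frac14+\frac e2,\\[4pt]
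\left(\dfrac{x-e}{1-e},\;\dfrac{1-2e}{2-2e}\right)&\text{if } x>\frac14+\frac e2 .\end{cases}\tag{1}
$$

The length is multiplied by $\frac12$ in the first case and by $1-e$ in the second. The case $e>\frac12$ follows by reflection. If $e_n=\frac12$ there is nothing to compare, and the algorithm *breaks down*. This cannot happen for irrational $e_1$. For each $e_1$ we ignore the countably many $x^*$ which produce a tie or coincide with a test point.

Define the lower and upper log-rates

$$
\rho_-=\liminf_{n\to\infty}\frac{-\log L_n}{n},\qquad \rho_+=\limsup_{n\to\infty}\frac{-\log L_n}{n}.
$$

When both equal the same constant $\rho$ for almost every $x^*$, the *ergodic rate* is $\exp(-\rho)$. The Golden Section has $\rho\simeq0.4812$.

Pronzato, Wynn and Zhigljavsky (1995, Section 3), whose account we follow, let $e_1$ be an arbitrary irrational number and find numerically $\rho\simeq0.5365$. They deduce the existence of an absolutely continuous invariant measure from uniform expansion of $h^2$. However, two consecutive successes in (1) restore the value of $e$, and we shall see that no iterate of $h$ is uniformly expanding. We know of no earlier proof that the ergodic rate exists, and of no study of its dependence on $e_1$.

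The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational number $e$ is the supremum of the $\nu$ for which $|e-p/q|<q^{-\nu}$ has infinitely many rational solutions. Liouville numbers are those with $\mu=\infty$. Put

$$
\rho_0=\tfrac23\log2\simeq0.4621 .
$$

We prove the following, each statement about the rate being for almost every $x^*$.

(i) For almost every $e_1$ we have $\rho_-=\rho_+=\rho^*$, a constant larger than $0.504$ (Theorem 1).

(ii) For $e_1=p/q$ in lowest terms the algorithm breaks down for almost every $x^*$, after a mean number of iterations of order $\log q$ (Theorem 2).

(iii) There are absolute constants $c,C>0$ such that, for *every* irrational $e_1$,

$$
\rho_0+\frac c\mu\le\rho_-\le\rho_0+\frac C\mu,\qquad \rho_+\ge\rho_0+c
$$

(Theorem 3). Thus the worst value $\rho_-=\rho_0$ characterises the Liouville numbers.

(iv) The almost sure statements remain true for translates of a fixed unimodal function with a smooth nondegenerate minimum (Theorem 4).

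Markov chains were used for line searches in which $e_n$ takes finitely many values by Pronzato, Wynn and Zhigljavsky (1995, 1997). Here $e_n$ takes infinitely many values, but an exact Markov structure still exists. The resulting chain resembles the model of Brent (1976) for the binary Euclidean algorithm, which Morris (2016) analysed with a transfer operator. Section 3 uses the same general method. Statements (ii) and (iii) concern individual starting points and need a different argument.

## 2. Symbolic dynamics and Euclid's algorithm

*Regular configurations.*

Call a configuration *regular* if $x^*$ is nearer to the best point than to either endpoint. The best point divides the interval into two sides. Let $a$ be the length of the side containing $x^*$ and $b$ that of the other, and put

$$
L=a+b,\qquad \ell=\frac a{a+b},\qquad \theta=\frac ba .
$$

The distance from the best point to $x^*$ is $ya/2$ for some $y\in(0,1)$. Breakdown corresponds to $a=b$. We group the iterations into the *moves* of Table 1, where primes denote values after the move.

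| move | case | probability | iterations | $(a',b')$ | $L'/L$ | $\ell'$ |
|---|---|---|---|---|---|---|
| 0 | $a<b$ | $1$ | 1 | $\frac12(2a,\ b-a)$ | $1/2$ | $2\ell$ |
| 1 | $a>b$ | $(1-\theta)/2$ | 1 | $\frac12(a-b,\ 2b)$ | $1/2$ | $2\ell-1$ |
| 2 | $a>b$ | $(1-\theta)/2$ | 2 | $\frac12(a-b,\ b)$ | $\ell/2$ | $2-1/\ell$ |
| 3 | $a>b$ | $\theta/2$ | 2 | $\frac12(b,\ a-b)$ | $\ell/2$ | $1/\ell-1$ |
| 4 | $a>b$ | $\theta/2$ | 3 | $\frac14(2b,\ a-b)$ | $1/4$ | $2-2\ell$ |

TABLE 1. The five moves

LEMMA 1: Start from a regular configuration with $y$ uniform on $(0,1)$. Then the algorithm performs the moves of Table 1 with the stated probabilities. After each move the configuration is regular and, conditionally on the moves made, $y$ is again uniform.

*Proof.* Place the best point at $0$, with interval $[-b,a]$ and $x^*\in(0,a/2)$. The midpoint is $M=(a-b)/2$. If $a<b$ then $M<0$, the iteration is a failure and $y$ is unchanged. This is move 0.

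Let $a>b$, and divide $(0,a/2)$ into

$$
I_1=(0,\tfrac M2),\quad I_2=(\tfrac M2,M),\quad I_3=(M,M+\tfrac b4),\quad I_4=(M+\tfrac b4,\tfrac a2).
$$

On $I_1$ there is a failure, which leaves $[-b,M]$ with best point $0$. Elsewhere there is a success, which leaves $[0,a]$ with best point $M$, and the next test is at $a/2=M+b/2$.

On $I_2$ and $I_3$ this test fails, leaving $[0,a/2]$ with best point $M$. On $I_4$ it succeeds, leaving $[M,a]$ with best point $a/2$. In that case $x^*$ is on the shorter side, so one more failure follows, which we include in move 4.

This gives the listed values of $(a',b')$. In each case $I_i$ has the new best point as an endpoint and has length $a'/2$. Hence $y\mapsto y'$ maps the corresponding subinterval affinely onto $(0,1)$, and the probability of the move is $a'/a$. □

Thus the values $\ell_k$ after $k$ moves form a Markov chain. We write $\theta_k=1/\ell_k-1$.

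The factors $\frac12$ and $\frac14$ in the column $(a',b')$ do not affect $\ell$. Omitting them gives the *integer form* of the moves: subtract the smaller number from the larger, and possibly double the smaller. This is Euclid's subtractive algorithm with random doublings. In integer form, moves 2 and 3 divide $a+b$ by $1+\theta$, and the other moves preserve $a+b$.

The inverses of the five maps $\ell\mapsto\ell'$ are

$$
\frac\ell2,\qquad\frac{1+\ell}2,\qquad\frac1{2-\ell},\qquad\frac1{1+\ell},\qquad1-\frac\ell2. \tag{2}
$$

They map $[0,1]$ into itself, with Lipschitz constants $\frac12,\frac12,1,1,\frac12$.

When $\ell_0$ is close enough to 1, move 2 can be repeated $k$ times, and then $d\ell_k/d\ell_0\to1$ as $\ell_0\to1$. The triangular matrix $Dh^{2k}$ therefore has an eigenvalue of modulus arbitrarily close to 1. So no iterate of $h$ is uniformly expanding.

*Initialisation.*

A failure halves the interval, and by (1) so do two consecutive successes. Hence

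$$
L_{n+2}\le L_n/2. \tag{3}
$$

For $x^*\in(0,1)$, unless the algorithm breaks down first, there is thus a first iteration at which neither 0 nor 1 is an endpoint. Both endpoints are then tested points, so the configuration is regular.

There are countably many possible histories up to this time. For each history and each side, $y$ is a nonconstant affine function of $x^*$, and $\ell$ is the image of $e_1$ under a Möbius map with integer coefficients. Such maps preserve rationality, the irrationality exponent and sets of measure zero. It is therefore enough to prove almost sure statements for the chain $\{\ell_k\}$.

## 3. Invariant density and ergodic rate

If $\ell_0$ has density $\ell s(\ell)$, then by Table 1 and (2) the density of $\ell_1$ is $\ell\,\mathcal Ls(\ell)$, where

$$
\mathcal Ls(\ell)=\frac14s\Big(\frac\ell2\Big)+\frac14s\Big(\frac{1+\ell}2\Big)+\frac{s\big(\frac1{2-\ell}\big)}{2(2-\ell)^3}+\frac{s\big(\frac1{1+\ell}\big)}{2(1+\ell)^3}+\frac18s\Big(1-\frac\ell2\Big).
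$$

The Frobenius-Perron equation is thus reduced to one dimension. The branch with a neutral fixed point has weight only $\frac12$ there, and this compensates for the lack of expansion.

THEOREM 1: Up to a scalar factor, $\mathcal Ls=s$ has a unique nonzero Lipschitz solution on $[0,1]$, which can be taken positive. For almost every $e_1$ and almost every $x^*$ we have $\rho_-=\rho_+=\rho^*$, where

$$
\frac{\rho^*}{\log2}=\frac{\int_0^{1/2}\ell s(\ell)\,d\ell+\int_{1/2}^1\frac12(1+\ell-\ell\log_2\ell)\,s(\ell)\,d\ell}{\int_0^{1/2}\ell s(\ell)\,d\ell+\int_{1/2}^1(1+\frac\ell2)\,s(\ell)\,d\ell}>\frac8{11}. \tag{4}
$$

*Proof.* The operator $\mathcal L$ is positive and preserves $\int\ell g(\ell)\,d\ell$, so it does not increase the norm $\|g\|_1=\int\ell|g(\ell)|\,d\ell$. The sum of its weights, each multiplied by the absolute derivative of its branch, is

$$
\frac5{16}+\frac1{2(2-\ell)^5}+\frac1{2(1+\ell)^5}\le\frac{53}{64}.
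$$

For every $\varepsilon>0$ we have $\|g\|_\infty\le\varepsilon\,\mathrm{Lip}(g)+C_\varepsilon\|g\|_1$. It follows that

$$
\mathrm{Lip}(\mathcal Lg)\le\tfrac78\,\mathrm{Lip}(g)+C_0\|g\|_1 .
$$

The unit ball of the Lipschitz space is compact for $\|\cdot\|_1$. Under these conditions the theorem of Ionescu Tulcea and Marinescu (1950) splits that space into two invariant parts. One is spanned by finitely many eigenfunctions with eigenvalues of modulus 1. On the other the spectral radius is less than 1. The first part is nonzero because the integral is preserved.

Suppose that $\mathcal Lg=\zeta g$ with $|\zeta|=1$ and $g\ne0$. Then $|g|\le\mathcal L|g|$, and integration shows that equality holds. The first two branches give

$$
|g(\ell)|\ge4^{-n}\sum_{j=0}^{2^n-1}\big|g\big((\ell+j)2^{-n}\big)\big|,
$$

so $g$ has no zero. Since $|\mathcal L^ng|=\mathcal L^n|g|$, the values of $g$ in this sum have a common argument. Letting $n\to\infty$ shows that $g$ is a multiple of a positive function. Hence $\zeta=1$, and the eigenspace is spanned by one function $s>0$.

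For every Lipschitz $g$, therefore, $\mathcal L^ng$ converges uniformly to the multiple of $s$ with the same integral against $\ell\,d\ell$. The stationary chain, whose density is proportional to $\ell s(\ell)$, is thus mixing.

For $\ell<\frac12$ a move takes one iteration and has $\log_2(L/L')=1$. For $\ell>\frac12$ the means of these two quantities are $\frac32+\theta$ and $1+\frac\theta2-\frac12\log_2\ell$. Since $\ell\theta=1-\ell$, Birkhoff's theorem gives the formula in (4).

It remains to prove the inequality. The operator $\mathcal L$ maps the inverse cube of a positive affine function to a sum of five such functions. So every $\mathcal L^n1$ is convex, and $s$ is convex. Setting $\ell=1$ in $\mathcal Ls=s$ gives $s(1)=\frac74s(\frac12)$. Normalise by $s(\frac12)=8$ and $s(1)=14$. Convexity gives

$$
s(\ell)\ge2+12\ell\ \text{ on }[0,\tfrac12],\qquad s(\ell)\le14\ \text{ on }[\tfrac12,1].
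$$

The concave function $\frac12(1+\ell-\ell\log_2\ell)$ equals 1 at $\frac12$ and at 1, so it is at least 1 between them. Eleven times the numerator in (4), minus eight times the denominator, is therefore at least

$$
3\int_0^{1/2}\ell(2+12\ell)\,d\ell-14\int_{3/4}^1(4\ell-3)\,d\ell=\frac94-\frac74>0 .
$$

□

The ergodic rate is thus below $2^{-8/11}<0.605$, against $0.618$ for the Golden Section.

*The invariant density of $h$.*

An invariant measure for $h$ is obtained by adding to the stationary law the configurations visited inside the moves. After the first success of a move, $e=1-1/(2\ell)$ and $x\in(\frac e2,\frac12)$, with inverse Jacobian $2\ell^3$. After a second success, $e=1-\ell$ and $x\in(\frac e2,e)$, with inverse Jacobian $\frac12$. For $e<\frac12$ the invariant density is therefore proportional to

$$
\Big(s(e)+\frac{s(1-e)}2\Big)\mathbf 1_{(\frac e2,e)}(x)+s(1-e)\,\mathbf 1_{(e,\frac{1+e}2)}(x)+\frac{s\big(\frac1{2-2e}\big)}{4(1-e)^3}\,\mathbf 1_{(\frac e2,\frac12)}(x).
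$$

It extends to $e>\frac12$ by reflection.

## 4. Slow phases

From now on $\ell_0$ is fixed. When $\theta$ is very small the chain almost always makes move 1 or move 2, with equal probabilities. Each roughly halves the interval, at a mean cost of $\frac32$ iterations. This explains the value $\rho_0$.

Call moves 0, 3 and 4 *special*, and let $Z_n$ be the number of special moves among the first $n$. After a breakdown we agree that the chain makes dummy moves, all of them special. Let $z_-$ and $z_+$ be the lower and upper limits of $Z_n/n$.

LEMMA 2: For every irrational $\ell_0$, almost surely,

$$
\frac{\log2}9\,z_\pm\le\rho_\pm-\rho_0\le z_\pm\log2 .
$$

*Proof.* For a move taking $t$ iterations put $\gamma=\log_2(L/L')-\frac23t$. The conditional mean of $\gamma$ is $\frac13$ if $\theta>1$, and

$$
\tfrac12\log_2(1+\theta)-\tfrac16\theta
$$

if $\theta<1$. On $[0,1]$ we have $\theta\le\log_2(1+\theta)\le2\theta$. The mean therefore lies between $u/3$ and $u$, where $u=\min(\theta,1)$ is the conditional probability of a special move.

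By the strong law for bounded martingale differences, the sum of $\gamma$ over $n$ moves lies between $Z_n/3-o(n)$ and $Z_n+o(n)$. These moves take between $n$ and $3n$ iterations, and $\log L$ changes by a bounded amount within a move. □

*Leaving a slow phase.*

A slow phase can be arbitrarily long. However, the random choices made during it scatter the point at which it ends, and few of the possible points lead quickly to more slow behaviour. The next lemma makes this uniform in the starting point.

LEMMA 3: There are absolute constants $\delta\in(0,1)$ and $m_0\in\mathbb N$ with the following property. If the initial state satisfies $m=\lfloor\log_2(a/b)\rfloor\ge m_0$, then

$$
\Pr\{Z_{9m}<\delta m\}\le\frac1{2m}.
$$

*Proof.* Generate each move from an independent fair coin and an independent uniform variable. When $\theta<1$, the uniform variable selects the pair $\{3,4\}$ if it is below $\theta$, and the pair $\{1,2\}$ otherwise. Heads then selects move 1 or 4, and tails selects move 2 or 3. When $\theta>1$ the coin is ignored. Every head thus accompanies a move whose inverse in (2) has Lipschitz constant $\frac12$.

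Put $d=\lfloor m/2\rfloor$. Let $G_0,G_1,\dots$ be the waiting times for successive heads, so that $\Pr\{G_i=g\}=2^{-g}$ for $g\ge1$. Define

$$
\sigma=\sum_{i<d}G_i,\qquad J=\sum_{i<d}2^iG_i .
$$

Given $G_0,\dots,G_{i-1}$, the equation $J=j$ allows at most one parity for $G_i$. Hence

$$
\Pr\{J=j\}\le(2/3)^d\quad\text{for every } j. \tag{5}
$$

Write $N=a/b$. Move 1 sends $N$ to $(N-1)/2$, and move 2 sends it to $N-1$. Up to time $\min(\sigma,2m)$, and as long as no special move has occurred, we have $N\ge2^{m/2}-2m$. For large $m$, the probability of a special move in this period is therefore at most $2m/(2^{m/2}-2m)$.

Together with binomial tail bounds, this shows that outside an event of probability exponentially small in $m$:

- $\sigma\le2m$, and none of the first $\sigma$ moves is special;
- the $6m$ tosses after time $\sigma$ contain at least $2m$ heads.

In that case $N_\sigma=(N_0-J)2^{-d}$. Since $\ell=N/(N+1)$ and $0<N_\sigma<2^{m+1-d}$, different values of $J$ give values of $\ell_\sigma$ which differ by at least

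$$
2^{-d}\,2^{-2(m+2-d)}>2^{-2m},
$$

provided that $d>4$.

Suppose in addition that $Z_{9m}<\delta m$. Then none of the first $8m$ moves is a dummy. Define the *pattern* of the $6m$ moves after time $\sigma$ to be the positions of the special moves, with an indication of which of them are move 0. The number of possible patterns is at most

$$
\sum_{i\le\delta m}\binom{6m}i2^i\le(33/\delta)^{\delta m}\le1.1^m,
$$

if $\delta$ is chosen small enough.

Condition on these $6m$ tosses, which are independent of $J$, and fix a pattern. The $6m$ moves are then determined. By (2), the values of $\ell_\sigma$ from which they can be performed lie in an interval of length at most $2^{-2m}$. At most one value of $J$ is compatible with this interval.

By (5), the remaining probability is at most $1.1^m(2/3)^d$, which is also exponentially small. □

*Blocks.*

Define stopping times $T_0=0$ and $T_{j+1}=T_j+D_j$ as follows.

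- If $m=\lfloor\log_2(a/b)\rfloor\ge m_0$ at time $T_j$, put $D_j=9m$. Let $W_j=\delta m$ if the block contains at least $\delta m$ special moves, and $W_j=0$ otherwise.
- In all other cases, including after a breakdown, put $D_j=1$. Let $W_j$ be the indicator that the move is special.

Put $\kappa=\min(\delta/18,\,2^{-m_0})$, and let $\mathcal F_j$ denote the history up to $T_j$. By Lemma 3,

$$
Z_{T_j}\ge\sum_{i<j}W_i,\qquad \mathrm E(W_j\mid\mathcal F_j)\ge\kappa D_j,\qquad \mathrm{var}(W_j\mid\mathcal F_j)\le D_j. \tag{6}
$$

The time $T_{j+1}$ is $\mathcal F_j$-measurable, and $\sum_jD_j/T_{j+1}^2\le\sum_nn^{-2}$. The martingale

$$
\sum_j\frac{W_j-\mathrm E(W_j\mid\mathcal F_j)}{T_{j+1}}
$$

is therefore bounded in $L^2$ and converges almost surely. Kronecker's lemma gives, for every $\ell_0$,

$$
\liminf_{j\to\infty}\frac{Z_{T_j}}{T_j}\ge\kappa\quad\text{almost surely.} \tag{7}
$$

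## 5. Rational numbers and Liouville numbers

*Rational starting points.*

Euclid's subtractive algorithm stops on every pair of positive integers, but it may need a number of steps comparable to their size. With the random doublings, the mean number of steps is always logarithmic.

THEOREM 2: Let $e_1=p/q\in(0,1)$ be in lowest terms. The algorithm breaks down for almost every $x^*$. The number of iterations before breakdown is at least $\log_2q-1$, and its mean for $x^*$ uniform on $[0,1]$ is at most an absolute constant times $\log q$.

*Proof.* By (1), an iteration changes the reduced denominator of $e$ by a factor between $\frac12$ and 2. This gives the lower bound.

For the upper bound, first start the chain at $\ell_0=p/q$, and let $T$ be the number of moves before breakdown. We show that

$$
\mathrm E\,T\le K\log_2q \tag{8}
$$

for an absolute constant $K\ge1$. Use the integer form, starting from $(p,q-p)$. Then $a$ and $b$ remain positive integers with $a+b\le q$, so every block has length at most $9\log_2q$.

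Fix $n$ and put $T'=\min(T,n)$. Apply optional stopping in (6), at the first $j$ with $T_j\ge T'$. This gives

$$
\kappa\,\mathrm E\,T'\le\mathrm E\,Z_{T'}+9\log_2q. \tag{9}
$$

The expected number of moves 3 and 4 before $T'$ is

$$
\Theta=\mathrm E\sum_{k<T',\ \theta_k<1}\theta_k .
$$

When $\theta<1$, the quantity $\log_2(a+b)$ decreases on average by $\frac12\log_2(1+\theta)\ge\theta/2$. It never increases, so $\Theta\le2\log_2q$.

To count the moves 0, consider $-\log_2\ell$. It is nonnegative, is initially at most $\log_2q$, and drops by 1 at each move 0. In actual lengths its increment is $\log_2(a/a')+\log_2(L'/L)$, where $a'/a$ is the probability of the move and $L'/L\le\frac12$. For $\theta<1$ its mean increment is therefore at most

$$
-\theta\log_2\theta-(1-\theta)\log_2(1-\theta)\le\tfrac\kappa2+C_1\theta,
$$

with $C_1$ absolute. Hence

$$
\mathrm E\,Z_{T'}\le\log_2q+\tfrac\kappa2\,\mathrm E\,T'+(1+C_1)\Theta .
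$$

Substituting in (9) and letting $n\to\infty$ proves (8).

It remains to include the initialisation, whose mean duration is bounded by (3). At each iteration only one history has 0 as an endpoint, and only one has 1. So at most two histories complete the initialisation at iteration $n$. Each has two sides, an interval of length at most $2^{1-n/2}$, and a denominator at most $2^nq$. By (8), the subsequent iterations contribute at most

$$
\sum_n4\cdot2^{1-n/2}\cdot3K(n+\log_2q)=O(\log q)
$$

to the mean. □

*Irrational starting points.*

If $e_1$ is very close to a rational number, the algorithm follows the rational process up to its breakdown and then enters a long slow phase. The next theorem measures the loss.

THEOREM 3: There are absolute constants $c,C>0$ such that, for every irrational $e_1\in(0,1)$ with irrationality exponent $\mu\le\infty$, and for almost every $x^*$,

$$
\rho_0+\frac c\mu\le\rho_-\le\rho_0+\frac C\mu,\qquad\rho_+\ge\rho_0+c .
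$$

*Proof.* Let $\ell_0$ have exponent $\mu$. By Lemma 2 it is enough to prove that, almost surely,

$$
z_+\ge\kappa,\qquad\frac\kappa{10\mu}\le z_-\le\frac{8K}\mu .
$$

The first inequality follows from (7).

*Lower bound for $z_-$.* We may assume $\mu<\infty$. Use the integer form, starting from $(\ell_0,1-\ell_0)$. After $n$ moves we have $0<a,b<1$, and $b=Q\ell_0-P$ with integers $P,Q$ such that $0<|Q|\le2^n$.

By the definition of $\mu$, there is $c(\ell_0)>0$ with $b\ge c(\ell_0)|Q|^{-(\mu-1/2)}$. Hence $a/b\le2^{\mu n}$ for all large $n$. It follows that $T_{j+1}\le(1+9\mu)T_j\le10\mu T_j$ for all large $j$. For $T_j\le n<T_{j+1}$ we then have

$$
\frac{Z_n}n\ge\frac1{10\mu}\,\frac{Z_{T_j}}{T_j},
$$

and (7) gives the bound.

*Upper bound for $z_-$.* Since $z_-\le1$, we may assume $\mu>8K$. Fix $\nu$ with $8K<\nu<\mu$, and let $q\to\infty$ along fractions satisfying $|\ell_0-p/q|<q^{-\nu}$. Put

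$$
n_1=2K\log_2q,\qquad\eta=q^{4K-\nu},\qquad n_2=\lfloor\tfrac12\log_2(1/\eta)\rfloor .
$$

Run the chains from $\ell_0$ and from $p/q$ with the same coins and uniform variables. Let $T$ be the breakdown time of the second. By (8), $\Pr\{T\le n_1\}\ge\frac12$.

The maps $\ell\mapsto\ell'$ have Lipschitz constant at most 4 on their domains. Up to time $n_1$, and while the chains make the same moves, they therefore stay within $4^{n_1}q^{-\nu}=\eta<1/(2q)$ of each other. Before time $T$ they are then on the same side of $\frac12$, and the probability that their next moves differ is at most $4\eta$. So with probability at least $\frac12-o(1)$,

$$
T\le n_1\quad\text{and}\quad|\ell_T-\tfrac12|\le\eta .
$$

Given this event, the next move of the first chain is 0, 3 or 4 with probability $1-O(\eta)$, and it leads to $1-\ell\le4\eta$. Moves 1 and 2 at most double $1-\ell$. The probability of a special move among the following $n_2$ moves is therefore $O(n_2\sqrt\eta)=o(1)$.

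Thus, with probability at least $\frac12-o(1)$, there is a time $n\ge n_2$ at which

$$
\frac{Z_n}n\le\frac{n_1+1}{n_2}=\frac{4K}{\nu-4K}+o(1).
$$

Since $n_2\to\infty$, the event $A=\{z_-\le8K/\nu\}$ has probability at least $\frac12$.

This event is unaffected by the removal of finitely many moves, and every state which the chain can reach has the same exponent $\mu$. The conditional probability of $A$ given the first $k$ moves is therefore at least $\frac12$, for every $k$. By Lévy's zero-one law, $\Pr(A)=1$. Finally let $\nu$ increase to $\mu$ along a sequence. □

COROLLARY: For irrational $e_1$, we have $\rho_-=\frac23\log2$ for almost every $x^*$ if and only if $e_1$ is a Liouville number. Moreover, there is an absolute constant $\mu_0$ such that, whenever $\mu\ge\mu_0$, almost every $x^*$ satisfies

$$
\rho_-<\rho_+\qquad\text{and}\qquad\rho_-<\log\frac{1+\sqrt5}2 .
$$

*Proof.* The first statement is immediate from Theorem 3. For the second, choose $\mu_0\ge2$ with $C/\mu_0<\min(c,\,0.019)$. □

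For these starting points there is no ergodic rate, and the interval is infinitely often exponentially longer than that of the Golden Section. They form a set of measure zero, which is residual because it contains the Liouville numbers. By the Jarník-Besicovitch theorem its Hausdorff dimension is $2/\mu_0>0$; see Bugeaud (2004).

We have not optimised the constants. In particular, Theorems 1 and 3 do not decide whether a given algebraic number, such as $\sqrt2-1$, has log-rate $\rho^*$, or even whether it beats the Golden Section.

## 6. Locally symmetric functions

Now let $f(x)=F(x-x^*)$, where $F$ is fixed and continuous, strictly decreasing on $[-1,0]$ and strictly increasing on $[0,1]$. Assume that

$$
F(t)=F(0)+\alpha t^2+O(|t|^{2+\beta}),\qquad\alpha,\beta>0. \tag{10}
$$

Pronzato, Wynn and Zhigljavsky (1995) use this local condition for other line searches. For the midpoint algorithm it makes Table 1 fail on a small set at each move, and these exceptions have to be controlled.

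THEOREM 4: For such an $F$, the conclusions about $\rho_\pm$ in Theorems 1 and 3 and the Corollary hold for almost every $x^*$, with the same constants. For rational $e_1$ the algorithm still breaks down for almost every $x^*$.

*Proof.* Of two test points $u<v$, the first is better exactly when $x^*<\tau(u,v)$, for a threshold $\tau(u,v)\in(u,v)$. By (10),

$$
\tau(u,v)=\frac{u+v}2+O\big((v-u)^{1+\beta}\big).
$$

A configuration now consists of an interval, its best point and a chosen side. In the coordinates of Lemma 1, define its *cell* to be $(0,\tau(0,a))$.

Fix $e_1$, and consider only configurations whose $\ell$ is the image of $e_1$ under a Möbius map with integer coefficients. In the case of Theorem 1, take $e_1$ such that none of these images lies in the exceptional null set. Call a point $x^*$ of a cell *bad* if the algorithm, started from that configuration, violates the conclusion.

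Choose $\varepsilon$ so small that every cell with $L\le\varepsilon$ has length at least $a/4$. Let $\omega\le1$ be the supremum, over these configurations, of the measure of the bad set divided by $a$. By (3), almost every $x^*$ either leads to breakdown or eventually lies in the cell of one of countably many such configurations. It is thus enough to show that $\omega=0$ for small $\varepsilon$.

Move 0 takes place as before and preserves the cell. If $a>b$, the intervals

$$
(0,\tau(0,M)),\quad(\tau(0,M),M),\quad(M,\tau(M,\tfrac a2)),\quad(\tau(M,\tfrac a2),\tfrac a2)
$$

replace $I_1,\dots,I_4$. They produce moves 1 to 4, and are exactly the cells of the four successors. The only points which do not follow Table 1 lie in the *overhang* $(a/2,\tau(0,a))$, which is empty or has length $O(a^{1+\beta})$. After two successes the overhang becomes an *initial segment* of a cell, that is, a subinterval adjacent to the best point.

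We claim that the bad points in an initial segment $(0,t)$ have measure at most $8\omega t$. This is clear if $t\ge a/2$. Otherwise, perform moves 0 until $a>b$. (A breakdown leaves no bad points.)

- If $t$ lies in the closure of $I_2$, cover the segment by $I_1,I_2$. If it lies in the closure of $I_4$, cover it by $I_1,\dots,I_4$. Moves 1 and 2 give the same $a'$, as do moves 3 and 4. The segment contains $I_1$ in the first case and $I_1\cup I_3$ in the second. The values $a'$ of the covering cells therefore sum to at most $8t$.
- If $t$ lies in $I_1$ or $I_3$, the segment consists of whole cells and an initial segment of one further cell. In a whole cell the proportion of bad points is at most $4\omega$. Repeat the argument on the remaining segment, whose length tends to zero if the process never ends.

This proves the claim.

Now fix a configuration with $L\le\varepsilon$. For a finite word $w$ of moves, let $a_w$ be the resulting side length. Then $a_w=a\Pr(w)$, where $\Pr$ refers to the Markov chain. The points which follow $w$ lie in a cell of length at most $a_w$. Hence the points which follow Table 1 for ever induce a measure on sequences of moves which is dominated by $a\Pr$. Almost none of these points is bad.

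Every other bad point lies in an overhang, reached after a word $w$ which ends with $a_w>b_w$. Group these words by their number $j$ of moves other than 0. Within a group no word extends another, so $\sum a_w\le a$. Also $a_w\le2^{-j}a$. By the claim, the bad set has measure at most

$$
C_2\,\omega\sum_wa_w^{1+\beta}\le C_2\,\omega\sum_{j\ge0}a\,(2^{-j}a)^\beta\le C_3\,\omega\,\varepsilon^\beta a,
$$

where $C_2$ and $C_3$ depend only on $F$. Thus $\omega\le C_3\varepsilon^\beta\omega$, and $\omega=0$ when $\varepsilon$ is small. □
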